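\documentclass[reqno,11pt]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\xc}{\mathsf{xc}}
\DeclareMathOperator{\CUT}{\mathsf{CUT}}
\DeclareMathOperator{\COR}{\mathsf{COR}}
\DeclareMathOperator{\tw}{\mathsf{tw}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Extension Complexity of the Cut Polytope in Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that in every proper minor-closed class, the largest extension complexity of the cut polytope of a graph with at most $n$ vertices is either $n^{O(1)}$ or $2^{\Theta(\sqrt n)}$. The second case occurs exactly when the class contains all projective-planar graphs, all graphs that are planar up to one edge, or all members of a third explicit family.
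\end{abstract}

\maketitle

\section{Introduction}

Throughout, graphs are finite and undirected. An \emph{assignment} of a graph $G=(V,E)$ is a map $\sigma:V\to\F_2$. Its \emph{cut} $\delta(\sigma)\in\{0,1\}^E$ indicates the edges whose ends receive different values. The \emph{cut polytope} $\CUT(G)$ is the convex hull of all cuts. Linear optimization over it is the weighted \textsf{Max-Cut} problem, or equivalently the search for a ground state of an Ising model.

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that has $P$ as an affine image. It measures the size of the smallest linear program that describes $P$.

Barahona and Mahjoub~\cite{BM} described $\CUT(G)$ for graphs with no $K_5$ minor, and Barahona~\cite{Bar} deduced that $\xc(\CUT(G))=O(n^3)$ for such graphs on $n$ vertices. A description is also known when $K_{3,3}$ is excluded~\cite{CJNR}. On the other hand, $\xc(\CUT(K_n))=2^{\Theta(n)}$~\cite{FMPTW}. Avis and Tiwary~\cite{AT} showed that $\xc(\CUT(G))$ is monotone under minors, and can be superpolynomial when $G$ is planar up to one vertex.

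Aboulker, Fiorini, Huynh, Macchia and Seif~\cite{AFHMS} proved that the correlation polytope $\COR(G)$ has extension complexity $2^{O(\tw(G)+\log n)}$, where $\tw$ denotes treewidth, and that this is tight in every proper minor-closed class. The polytope $\COR(G)$ is affinely isomorphic to the cut polytope of $G$ with a universal vertex added~\cite{DeS}. Without a universal vertex, treewidth is the wrong parameter, as planar graphs show. In this paper we determine which minor-closed classes have cut polytopes of polynomial extension complexity.

A minor-closed class $\C$ is \emph{proper} if it is not the class of all graphs. We let $\xc_\C(n)$ be the maximum of $\xc(\CUT(G))$ over the graphs $G\in\C$ with at most $n$ vertices. We need three families. A graph $G$ is
\begin{itemize}
\item \emph{projective-planar} if it embeds in the projective plane,
\item \emph{near-planar} if deleting at most one edge makes it planar, and
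\item \emph{star-crossed} if it has a vertex $a$ and a drawing in the plane in which every crossing is between an edge at $a$ and an edge of $G-a$, and each edge at $a$ is crossed at most once.
\end{itemize}

\begin{theorem}\label{upper}
If a minor-closed class $\C$ misses some projective-planar graph, some near-planar graph and some star-crossed graph, then $\xc_\C(n)=n^{O(1)}$.
\end{theorem}

\begin{theorem}\label{lower}
If a minor-closed class $\C$ contains one of the three families, then $\xc_\C(n)=2^{\Omega(\sqrt n)}$.
\end{theorem}

Together they give our main result.

\begin{theorem}\label{main}
Let $\C$ be a proper minor-closed class. If $\C$ contains all projective-planar graphs, all near-planar graphs or all star-crossed graphs, then $\xc_\C(n)=2^{\Theta(\sqrt n)}$. Otherwise $\xc_\C(n)=n^{O(1)}$.
\end{theorem}

\begin{proof}
Graphs in $\C$ have treewidth $O(\sqrt n)$~\cite{AST}, and $\CUT(G)$ is a linear image of $\COR(G)$. So $\xc_\C(n)=2^{O(\sqrt n)}$ by~\cite[Theorem 1]{AFHMS}. Now apply Theorems~\ref{upper} and~\ref{lower}.
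\end{proof}

For example, excluding a single minor $F$ gives polynomial extension complexity if and only if $F$ is a minor of a member of each family. This holds for $K_{3,4}$ and fails for $K_{3,5}$. Also, adding one edge to a planar graph can raise the extension complexity from $O(n^3)$ to $2^{\Omega(\sqrt n)}$. Such graphs are toroidal, so \textsf{Max-Cut} with polynomially bounded integer weights is solvable on them in polynomial time~\cite{GLV}. Theorem~\ref{main} concerns the worst case in a class; we do not address the conjecture of~\cite{AFHMS} that their bound on $\xc(\COR(G))$ is tight for every graph.

The lower bound starts from a parity inequality, as in the work of G\"o\"os, Jain and Watson~\cite{GJW}, and follows the approach of~\cite{CLRS,GLMWZ,KMR} of turning a small extension into a sum of nonnegative functions of few variables. To stay in the three families and lose nothing in the exponent, we need planar gadgets of constant size. The recent strongly exponential bounds of~\cite{KL,PP} use violations that survive noise, whereas ours is a single unit among $\Theta(n)$ terms, so we give a direct proof.

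The upper bound starts from a structure theorem of Morelle, Protopapas, Thilikos and Wiederrecht~\cite{MPTW}, who obtain planar graphs by identifying all the vertices of each vortex. A linear program can only afford boundedly many identifications. We show that this is enough once a star-crossed graph is excluded. The idea of splitting a vortex at its crosses comes from Thilikos and Wiederrecht~\cite{TW}.

\section{The lower bound}

We first build a graph $H$ and a valid inequality for $\CUT(H)$ that cannot be proved by looking at few vertices at a time. We then replace the vertices and edges of $H$ by gadgets.

For a triangle $uvw$, put $[u,v,w]=(x_{uv}+x_{vw}-x_{uw})/2$. On a cut, this is $1$ if the value of $v$ differs from those of both $u$ and $w$, and $0$ otherwise. We use two kinds of \emph{tiles}. Each is a graph drawn in a disk, with some \emph{penalties}, which are affine functions that are $0$ or $1$ on every cut, and some \emph{ports}, which are boundary paths $(o,b,o')$. The \emph{flux} of a port is $x_{ob}+x_{bo'}$. A port \emph{carries} the bit $c$ if its vertices have the values $(0,c,0)$.

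The \emph{vertex tile} of degree $g\in\{2,3\}$ is a cycle $o_1b_1\dots o_gb_g$ with the chords $b_ib_{i+1}$, indices being taken modulo $g$. Its ports are $(o_i,b_i,o_{i+1})$. Its penalties are the $[b_i,o_{i+1},b_{i+1}]$ and $1-\frac12\sum_{i=1}^g x_{b_ib_{i+1}}$. If they all vanish, the total flux is $2$. They do all vanish if one port carries $1$ and the others carry $0$.

The \emph{crossing tile} is a $3\times3$ grid whose four sides are ports. In each of its four squares $u_1u_2u_3u_4$, with $u_2$ at the top left, we add a vertex $v$ adjacent to the corners. The penalties of the square are the four terms on the left of the identity
\[
[u_1,u_2,v]-[u_2,v,u_3]+[u_3,v,u_4]-[u_1,u_4,v]=\tfrac12(x_{u_1u_2}+x_{u_2u_3}-x_{u_3u_4}-x_{u_4u_1}).
\]
If all penalties vanish, the total flux of the top and left sides equals that of the bottom and right sides. Given bits $c,c'$, assign $0$ to the corners of the grid, $c$ to the middles of the top and bottom sides, $c'$ to the other two middles, and $c+c'$ to the centre. Each square then has an even number of ones. Give $v$ the majority value of $u_2,u_3,u_4$. Checking the four even patterns up to complementation shows that all penalties vanish.

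Fix $h>0$ such that for every large even $N$ there is a cubic graph $\Gamma_0$ on $N$ vertices with $|\partial U|\ge h|U|$ whenever $|U|\le N/2$, where $\partial U$ is the set of edges leaving $U$~\cite{Bol}. Subdivide one edge of $\Gamma_0$ and, following Fisher~\cite{Fis}, replace each vertex of degree $3$ by a triangle. The resulting graph $\Gamma$ has $3N+1$ vertices, an odd number. Let $m$ be its number of edges.

Place the vertices of $\Gamma$ in general position in a disk. Split each edge into two half-edges, and draw each half-edge as a segment directed from its vertex to its own point of the boundary. Put a vertex tile on each vertex, and a crossing tile on each crossing so that the half-edges enter at the top and left. Draw a cycle $Z=o_1b_1\dots o_{2m}b_{2m}$ along the boundary, with the port $(o_i,b_i,o_{i+1})$ at the end of the $i$th half-edge. Join every two ports that face each other along a half-edge by three disjoint edges, called \emph{links}. We choose the order of the half-edges, and complete this plane graph to a graph $H$, in one of three ways.
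\begin{itemize}
\item[(P)] Half-edges $i$ and $i+m$ form an edge. Add the links $b_ib_{i+m}$ and $o_io_{i+m}$ through a crosscap, and an isolated vertex $a$.
\item[(N)] Half-edges $i$ and $2m+1-i$ form an edge. Add the links $b_ib_{2m+1-i}$ for $1\le i\le m$ and $o_io_{2m+2-i}$ for $2\le i\le m$. The graph is still plane. Identify $o_1$ and $o_{m+1}$ to a vertex $a$.
\item[(S)] Half-edges $2i-1$ and $2i$ form an edge. Add the links $b_{2i-1}b_{2i}$, and a new vertex $a$ with a link to every $o_j$. The only crossings are those of $ao_{2i}$ with $b_{2i-1}b_{2i}$.
\end{itemize}
The graph $H$ has $O(N^2)$ edges, and all vertices other than $a$ have bounded degree. We partition $V(H)\setminus\{a\}$ into \emph{blocks}. In case (S) each set $\{b_{2i-1},o_{2i},b_{2i}\}$ is a block. All other blocks are single vertices. Let $f$ be the sum of all penalties and of $x_e$ over all links $e$, minus $1$.

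\begin{observation}\label{valid}
The function $f$ is nonnegative on $\CUT(H)$.
\end{observation}

\begin{proof}
Otherwise some cut makes all penalties vanish and contains no link. Flux is then conserved between the vertex tiles and $Z$, so the cut has $2|V(\Gamma)|\equiv2\pmod4$ edges on $Z$. In cases (P) and (N), the two paths of $Z$ between $o_1$ and $o_{m+1}$ have the same number of cut edges, and this number is even. In case (S), each edge of $\Gamma$ contributes $0$ or $4$ cut edges. So the total is divisible by $4$, a contradiction.
\end{proof}

Below, $z$ ranges over the assignments of $H$ with $z(a)=0$. A \emph{decomposition} of $f$ is an identity $f(\delta(z))=\sum_I f_I(z)$, where $I$ ranges over sets of blocks, and $f_I$ is nonnegative and depends only on the values of $z$ on the blocks in $I$. The next proof uses Grigoriev's functional~\cite{Gri}.

\begin{lemma}\label{junta}
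Let $\tau=4^{24/h}$. For large $N$, every decomposition of $f$ has $\max_z\sum_I\tau^{|I|}f_I(z)\ge2^N$.
\end{lemma}

\begin{proof}
Given $\zeta\in\F_2^{E(\Gamma_0)}$, we put bits on the edges of $\Gamma$. An edge $e$ of $\Gamma_0$ gets $\zeta_e$, except that the two parts of the subdivided edge get $\zeta_e$ and $1+\zeta_e$. An edge of a triangle gets $1$ if and only if the two edges leaving the triangle at its ends have $0$. The requirement that the three bits leaving the triangle of $v$ have odd sum is an equation $\sum_{e\ni v}\zeta_e=c_v$. If it holds, each vertex of that triangle meets exactly one edge with bit $1$.

Let $z(\zeta)$ be the assignment in which every port carries the bit of its edge and the crossing tiles are filled as above. Its values on a block depend on at most six coordinates of $\zeta$. Moreover, $f(\delta(z(\zeta)))+1$ is a sum over $v\in V(\Gamma_0)$ of functions of the three coordinates at $v$, each vanishing when the equation of $v$ holds.

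Define a linear functional $\widetilde\E$ on real functions of $\zeta$ through the characters $\chi_S=(-1)^{\sum_{e\in S}\zeta_e}$. If $S=\partial U$ with $|U|<N/2$, put $\widetilde\E\chi_S=(-1)^{\sum_{v\in U}c_v}$. Otherwise put $\widetilde\E\chi_S=0$. Then $|\widetilde\E g|\le2^N\max|g|$ for all $g$. Let $J$ be a set of fewer than $hN/4$ edges. The sets $U$ with $|U|<N/2$ and $\partial U\subseteq J$ have size below $N/4$, so they are closed under symmetric difference. Hence the equations $\sum_{e\in\partial U}\zeta_e=\sum_{v\in U}c_v$ for these sets are consistent, and on functions of the coordinates in $J$ the functional is the average over their solutions.

It follows that $\widetilde\E f(\delta(z(\zeta)))=-1$, and that $\widetilde\E f_I(z(\zeta))\ge0$ if $|I|<hN/24$. So the sum of the remaining $f_I$ is at least $2^{-N}$ somewhere. For these terms $\tau^{|I|}\ge4^N$.
\end{proof}

We now show how decompositions arise. Finite sets are given the uniform probability measure, and all norms are $L^2$ norms.

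\begin{lemma}\label{product}
There is a constant $c_0>0$ such that the following holds. Let $\mathcal P,\mathcal Q$ be sets of size at most $4^L$, where $L$ is a positive integer. Let $2^{-L}\le\varepsilon\le1\le\tau$ and $\tau\varepsilon L^2\le c_0$. Let $(\pi_z)$ be a finite family of distributions on $\mathcal P\times\mathcal Q$ with uniform marginals, such that $K_zA(q)=\E_{\pi_z}[A(p)\mid q]$ satisfies $\Var K_zA\le\varepsilon^2\Var A$ for all $A$ and $z$.

For nonnegative functions $A$ on $\mathcal P^\ell$ and $B$ on $\mathcal Q^\ell$, put $F(z_1,\dots,z_\ell)=\E[A(p)B(q)]$, where the pairs $(p_i,q_i)\sim\pi_{z_i}$ are independent. Then $F=\sum_{I\subseteq[\ell]}F_I$, where $F_I\ge0$ depends only on $(z_i)_{i\in I}$ and $\sum_I\tau^{|I|}F_I\le\|A\|\|B\|$ everywhere.
\end{lemma}

\begin{proof}
First let $\ell=1$. We construct maps $\alpha,\alpha'_z,\beta,\beta'$, whose values are nonnegative functions on fixed measure spaces, such that
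\begin{gather}
\ip{K_zA,B}=\ip{\alpha(A),\beta(B)}+\ip{\alpha'_z(A),\beta'(B)},\label{split}\\
\|\alpha(A)\|^2+\tau\|\alpha'_z(A)\|^2\le\|A\|^2,\qquad\|\beta(B)\|^2+\tau\|\beta'(B)\|^2\le\|B\|^2.\label{norms}
\end{gather}
By homogeneity we may assume $\E A=\E B=1$. Then $s=\|A-1\|$ and $t=\|B-1\|$ are at most $2^L$. Suppose for now that $s,t\ge2^{-L}$, and round them up to powers of two $S$ and $T$.

Let $U$ be uniform in $[0,1]$. Let $\gamma\in[\varepsilon,4^L]$ be independent of $U$, with $\Pr[\gamma\ge y]=\varepsilon/y$ on this interval. Its mean $M$ satisfies $\varepsilon\le M=O(\varepsilon L)$. Let $\alpha(A)$ be $1+\gamma S^2$ if $U\le1/(1+\gamma S^2)$, and $0$ otherwise. Define $\beta(B)$ in the same way from $T$ and $1-U$. These functions have mean $1$ and variances $MS^2$ and $MT^2$. Given $\gamma$, their product has mean $\max\{0,1-\gamma^2S^2T^2\}$. Considering the event $\gamma ST\ge1$, and using Cauchy--Schwarz, we see that $\kappa=1-\ip{\alpha(A),\beta(B)}$ satisfies
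\[
\min\{1,\varepsilon ST\}\le\kappa\le\min\{1,MST\}.
\]
We claim that, for fixed $S$ and $T$, the remainder $\ip{K_zA,B}-1+\kappa$ is the inner product of two nonnegative functions, determined by $K_zA$ and by $B$, of norms $O(\sqrt MS)$ and $O(\sqrt MT)$. As we may rescale, it suffices to find norm bounds whose product is $O(MST)$.

Suppose $\varepsilon ST\le1$. Extend $(K_zA-1)/(\varepsilon S)$ and $(B-1)/T$ to unit vectors $u$ and $v$, using one new coordinate for each. The remainder is $\varepsilon ST(1+\ip{u,v})$ plus the constant $\kappa-\varepsilon ST\in[0,MST]$. The claim follows from the identity
\[
1+\ip{u,v}=2\sqrt{2\pi}\;\E\bigl[\max\{0,\ip{g,u}\}\cdot\mathbf 1_{\ip{g,v}>0}\bigr]
\]
for a standard Gaussian vector $g$, which is familiar from proofs of Grothendieck's inequality.

Suppose $\varepsilon ST>1$, so that $\kappa=1$ and the remainder is $\ip{K_zA,B}$. Name these two functions $\phi_1,\phi_2$ so that $\|\phi_i-1\|\le\theta_i$, where $\{\theta_1,\theta_2\}=\{\varepsilon S,T\}$ and $\theta_1\ge\theta_2$. With $j=\lceil\theta_2^{-2}\rceil$, the remainder is the inner product on $\mathcal Q^j$ of $\frac1j\sum_i\phi_1(q_i)$ and $\prod_i\phi_2(q_i)$. Their squared norms are at most $1+\theta_1^2/j$ and $(1+\theta_2^2)^j$. The product of these bounds is at most $2e^2\theta_1^2\theta_2^2$, which proves the claim.

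We form $\alpha'_z(A)$ and $\beta'(B)$ as direct sums of these functions over all pairs $(S,T)$, where $\alpha'_z(A)$ is zero unless $S$ is the rounding of $s$, and likewise for $\beta'(B)$. Then \eqref{split} holds. Each sum has at most $2L+1$ nonzero terms, so $\Var\alpha(A)+\tau\|\alpha'_z(A)\|^2=O(\tau\varepsilon L^2)s^2$, and similarly for $B$. This gives \eqref{norms} if $c_0$ is small.

If $s<2^{-L}$, write $A=1+\rho(A_1-1)$ with $\rho=2^Ls$ and $\|A_1-1\|=2^{-L}$. Then $A_1\ge0$ because $|\mathcal P|\le4^L$. Put $\alpha(A)=1+\rho(\alpha(A_1)-1)$ and $\alpha'_z(A)=\rho\alpha'_z(A_1)$, which means $1$ and $0$ if $s=0$. After subtracting $1$, both sides of \eqref{split} are multiplied by $\rho$, and both sides of the first inequality in \eqref{norms} by $\rho^2$. We treat small $t$ in the same way.

For general $\ell$, apply these maps to each coordinate in turn, with all other variables held fixed. Let $A_{I,z}$ and $B_I$ be the results of using the primed maps exactly on the coordinates in $I$, and put $F_I=\ip{A_{I,z},B_I}$. By \eqref{split}, $F=\sum_IF_I$. By \eqref{norms}, $\sum_I\tau^{|I|}\|A_{I,z}\|^2\le\|A\|^2$ and $\sum_I\tau^{|I|}\|B_I\|^2\le\|B\|^2$. Cauchy--Schwarz finishes the proof.
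\end{proof}

Let $\Lambda$ be the set of the $2^d$ vectors $(\lambda_0,\dots,\lambda_d)\in\F_2^{d+1}$ with $\lambda_0=1$, called \emph{labels}. A \emph{$d$-thickening} of $H$ is a graph $G$ containing $a$, in which every other vertex has one or two \emph{tags} $(v,\lambda)\in(V(H)\setminus\{a\})\times\Lambda$, subject to the following conditions. We write $G(v,\lambda)$ for the set of vertices tagged $(v,\lambda)$, and put $G(a,\lambda)=\{a\}$.
\begin{itemize}
\item Two tags of the same vertex belong to the same block and have different labels.
\item Every set $G(v,\lambda)$ is nonempty and connected.
\item If $uv\in E(H)$, then some edge joins $G(u,\lambda)$ to $G(v,\mu)$, unless $u,v$ are in the same block and $\lambda\ne\mu$.
\end{itemize}
Thus every choice of one label per block exhibits $H$ as a minor of $G$.

\begin{lemma}\label{thick}
For every $\tau\ge1$ there is $d$, independent of $H$, with the following property. If $G$ is a $d$-thickening of $H$, then $f$ has a decomposition with
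\[
\textstyle\sum_I\tau^{|I|}f_I\le\nu\,|V(G)|\,(\xc(\CUT(G))+1),
\]
where $\nu$ is the sum of the absolute values of the coefficients of $f$, including the constant term.
\end{lemma}

\begin{proof}
Number the vertices of each block by elements of $[3]$, and set $z$ to zero on unused numbers. We first define the data of Lemma~\ref{product} for one block. An element of $\mathcal Q$ is a family of $(d+1)\times(d+1)$ matrices $Q_{uvj}$ over $\F_2$, for $u,v\in[3]$ and $j\in[d]$. An element of $\mathcal P$ is a label $\lambda$ together with vectors $\eta_{uvj}\in\F_2^{d+1}$. Under $\pi_z$, the label and the matrices are uniform and independent, and, with $e_0=(1,0,\dots,0)$,
\[
\eta_{uvj}=Q_{uvj}^{\mathsf T}\lambda+z(u)e_0\ \text{ if }\lambda_j=0,\qquad\eta_{uvj}=Q_{uvj}\lambda+z(v)e_0\ \text{ if }\lambda_j=1.
\]
Both marginals are uniform. Expand $A(\lambda,\eta)=\sum_\xi\hat A_\lambda(\xi)(-1)^{\xi\cdot\eta}$. Up to sign, substitution turns $(-1)^{\xi\cdot\eta}$ into the character of $\mathcal Q$ given by the matrices $\lambda\xi_{uvj}^{\mathsf T}$ or $\xi_{uvj}\lambda^{\mathsf T}$. A rank-one matrix over $\F_2$ determines its two factors. So for $\xi\ne0$ this character is nontrivial and comes from at most two pairs $(\lambda,\xi)$. Hence
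\[
\textstyle\Var K_zA\le2\cdot4^{-d}\sum_\lambda\sum_{\xi\ne0}\hat A_\lambda(\xi)^2\le2^{1-d}\Var A.
\]
We may take $L=O(d^3)$, so Lemma~\ref{product} applies when $d$ is large in terms of $\tau$.

Let $q$ consist of an element of $\mathcal Q$ for each block. We define an assignment $\sigma_q$ of $G$ with $\sigma_q(a)=0$. For a vertex $w$ with two tags, fix a coordinate $j$ in which their labels differ, and write the tags as $(u,\lambda)$ and $(v,\mu)$ with $\lambda_j=0$ and $\mu_j=1$. Put $\sigma_q(w)=\lambda^{\mathsf T}Q_{uvj}\mu$. If $w$ has one tag, use the same rule with a fixed dummy second tag.

Let $p$ consist of an element of $\mathcal P$ for each block. Its labels select disjoint connected sets $G_v$, $v\in V(H)$. Define $\sigma_p$ on their union by $\sigma_p(a)=0$ and, for $w$ as above, by $\sigma_p(w)=\mu\cdot\eta_{uvj}$ if $\lambda$ is the selected label and $\sigma_p(w)=\lambda\cdot\eta_{uvj}$ if $\mu$ is. If $(p,q)$ is drawn according to $z$, then $\sigma_p+\sigma_q$ equals $z(v)$ on all of $G_v$, since labels begin with $1$.

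For an edge $e$ inside this union, let $\tilde x_e=x_e$ if $\sigma_p$ agrees on its ends, and $\tilde x_e=1-x_e$ otherwise. Choose a spanning tree in each $G_v$, and an edge of $G$ representing each edge of $H$. Let $f_p(x)$ be $f$ evaluated at the variables $\tilde x_e$ of the representing edges, plus $\nu$ times the sum of $\tilde x_e$ over all tree edges. On a cut of $G$, either the second term is at least $\nu$, or it is zero and the first term is a value of $f$ on a cut of $H$. So $0\le f_p\le\nu|V(G)|$ on $\CUT(G)$.

By Yannakakis' theorem~\cite{Yan}, $f_p(\delta(\sigma_q))$ is a sum of at most $\xc(\CUT(G))+1$ products $A(p)B(q)$ of nonnegative functions. Each has $\|A\|\|B\|\le\max A\cdot\max B\le\nu|V(G)|$. When $(p,q)$ is drawn according to $z$, the sum equals $f(\delta(z))$. Take expectations and apply Lemma~\ref{product} to each product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
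Take $\tau$ from Lemma~\ref{junta} and $d$ from Lemma~\ref{thick}. We build a $d$-thickening $G$ from the drawing of $H$; in case (N) we make the identification that creates $a$ at the end.

Surround each block by a small disk. In it draw one copy, for each label, of the block and of the initial segments of the edges leaving it. Each copy is drawn without crossings, and different copies are in general position. The copies of a leaving edge end at $2^d$ consecutive boundary points, which become vertices. For an edge between two blocks, join its two sets of points by a complete bipartite graph, drawn generically in a thin strip so that edges with a common end do not cross. For an edge at $a$, join its points to $a$. Turn all crossings in the disks and strips into vertices.

In case (S), choose the disk of $\{b_{2i-1},o_{2i},b_{2i}\}$ so that the crossing of $ao_{2i}$ with $b_{2i-1}b_{2i}$ lies on its boundary. Each copy has this crossing at its own boundary point, and these crossings are kept instead of becoming vertices.

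Tag the $\lambda$-copy of $v$, and the vertices on the segments leaving it, with $(v,\lambda)$. For each edge of $H-a$, choose an end $u$. If the edge lies in a block, give the tag $(u,\lambda)$ to the inner vertices of its $\lambda$-copy. Otherwise give this tag to the inner vertices of those lines of its strip that start from the $\lambda$-point of $u$. This is a $d$-thickening with $O(N^2)$ vertices.

In case (P) the graph $G$ is projective-planar. In case (N) it is a minor of a near-planar graph, and in case (S) it is star-crossed. So $G\in\C$ for one of the three choices. As $\nu=O(N^2)$, Lemmas~\ref{junta} and~\ref{thick} give $\xc(\CUT(G))=\Omega(2^N/N^4)$. Take $N=\Theta(\sqrt n)$.
\end{proof}

\section{The upper bound}

For $Y\subseteq V(G)$, let $G\ip{Y}$ be obtained from $G[Y]$ by making the neighbourhood $N(K)$ of each component $K$ of $G-Y$ a clique. We call $Y$ a \emph{$k$-flattening} of $G$ if it has disjoint subsets $X_1,\dots,X_b$ of total size at most $k$ such that, once each $X_i$ is identified to a single vertex, $G\ip{Y}$ is planar and every $N(K)$ has at most three vertices. It is \emph{balanced} if every $K$ has at most $|V(G)|/2$ vertices.

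Let $G_K$ be the minor of $G$ obtained by contracting each component of $G-K$ to a vertex, and deleting those not adjacent to $K$. It has at most $|K|+k+3$ vertices. Branching on identified vertices is also used in algorithms for \textsf{Max-Cut} with few crossings~\cite{CDJ}.

\begin{lemma}\label{formulation}
If $Y$ is a $k$-flattening of an $n$-vertex graph $G$, then
\[
\textstyle\xc(\CUT(G))\le O(2^k)\bigl(n^3+\sum_K\xc(\CUT(G_K))\bigr),
\]
where $K$ ranges over the components of $G-Y$.
\end{lemma}

\begin{proof}
For an assignment $\sigma$ of $Y$, record its cut $x_Y$ in $G[Y]$. Also record, for each $K$ and each assignment $\alpha$ of $N(K)$ up to complementation, the indicator $y_{K,\alpha}$ that $\sigma$ restricts to $\alpha$. Let $P$ be the convex hull of these vectors. Fix $\sigma$ on each $X_i$ up to complementation. All recorded values are then affine functions of a cut of the planar graph, because the four cuts of a triangle are affinely independent. So $P$ is the convex hull of at most $2^k$ affine images of a planar cut polytope, and $\xc(P)=O(2^kn^3)$ by~\cite{Bar,Bal}.

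Consider the assignments of $K\cup N(K)$ that, for each component $L$ of $G-K$, agree with $\alpha$ or its complement on $N(K)\cap L$. Let $P_{K,\alpha}$ be the convex hull of their cuts on the edges meeting $K$. It is an affine image of $\CUT(G_K)$. The constraints
\[
\textstyle(x_Y,y)\in P,\qquad x_K\in\sum_\alpha y_{K,\alpha}P_{K,\alpha}\quad\text{for all }K
\]
have an extension of the required size, and every cut of $G$ satisfies them for some $y$.

Conversely, every solution is a convex combination of solutions in which $(x_Y,y)$ comes from one assignment $\sigma$, and each $x_K$ comes from an assignment $\sigma_K$ as above with $\alpha=\sigma|_{N(K)}$. Extend $\sigma$ arbitrarily to $G$. Extend $\sigma_K$ to $G$ by $\sigma$ or its complement on each component of $G-K$. Then $\delta(\sigma_K)$ and $\delta(\sigma)$ differ only on edges meeting $K$. Hence $x=\delta\bigl(\sigma+\sum_K(\sigma_K+\sigma)\bigr)$ is a cut.
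\end{proof}

It remains to find balanced flattenings. We use three known theorems.

A graph $T$ is \emph{$c$-almost planar} if $T=T_0\cup V_1\cup\dots\cup V_b$ with $b\le c$, where $T_0$ is embedded in the sphere and the \emph{vortices} $V_i$ are attached as follows. There are closed disks $D_i$ with disjoint interiors, each meeting $T_0$ only in vertices on its boundary. The graph $V_i$ meets the other parts only in these vertices. It has a path-decomposition indexed by them in their boundary order, in which each bag contains its index and has size at most $c$. No apex vertices are allowed.

\begin{theorem}[{\cite[Theorem 5.10]{MPTW}}]\label{structure}
For every projective-planar graph $F_1$ and near-planar graph $F_2$ there is $c$ such that every graph with no $F_1$ minor and no $F_2$ minor has a tree-decomposition whose torsos are $c$-almost planar.
\end{theorem}

Here the \emph{torso} of a bag is the graph it induces, with its intersections with adjacent bags made into cliques. A \emph{society} $(H,\Omega)$ is a graph with a cyclically ordered set of vertices. A \emph{cross} is a pair of disjoint paths whose four ends alternate on $\Omega$. The society has \emph{depth at most $d$} if there are no $d+1$ disjoint paths from an interval of $\Omega$ to the rest of $\Omega$.

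\begin{theorem}[\cite{Sey,RS9}]\label{twopaths}
Suppose $(H,\Omega)$ has no cross whose inner vertices avoid $\Omega$. Then there is $Y\supseteq\Omega$ such that each component of $H-Y$ has at most three neighbours, and $H\ip{Y}$ embeds in a disk with $\Omega$ on the boundary in order.
\end{theorem}

\begin{theorem}[\cite{RS21}]\label{vital}
Suppose $\ell$ disjoint paths cover the vertices of a graph, and no other set of disjoint paths joins the same pairs of ends. Then the treewidth of the graph is bounded by a function of $\ell$.
\end{theorem}

The \emph{fan grid} of order $t$ is the $3t\times3t$ grid with first row $p_1,q_1,p'_1,\dots,p_t,q_t,p'_t$, together with the edges $p_ip'_i$ and a new vertex adjacent to all $q_i$.

\begin{observation}\label{fan}
Every star-crossed graph is a minor of a fan grid.
\end{observation}

\begin{proof}
By adding isolated edges, we may assume that every edge at $a$ is crossed. Subdivide the $i$th such edge by $q_i$ just after its crossing, and the edge it crosses by $p_i$ and $p'_i$ on either side. Deleting $a$ and the edges $p_ip'_i$ leaves a graph drawn in a disk with $p_1,q_1,p'_1,p_2,\dots$ on the boundary in order. Drawing it on a fine grid makes it a minor of that grid, with these vertices rooted at the start of the first row.
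\end{proof}

A graph $H$ has \emph{$s$ rings} if $H=H_1\cup A$, where $A$ is embedded in a closed annulus and contains disjoint concentric cycles $C_1,\dots,C_s$ in this order, the annulus is bounded by $C_1$ and $C_s$, and $H_1\cap A=C_1$. We think of $C_1$ as the lowest ring. A \emph{row of $t$ crosses} consists of disjoint paths $P_i$ from $p_i$ to $p'_i$ and $Q_i$ from $q_i$ to $q'_i$, for $i\in[t]$, where $p_1,q_1,p'_1,q'_1,p_2,\dots$ lie on $C_s$ in this order. A \emph{fan of $t$ crosses} is defined in the same way, except that the vertices $q'_i$ are replaced by one common end in $H_1-C_1$. The next proof is a rerouting argument of a standard kind; compare~\cite{GST}.

\begin{lemma}\label{comb}
For every star-crossed graph $F$ there are $t$ and $s$ such that every graph with $s$ rings and a row or fan of $t$ crosses has an $F$ minor.
\end{lemma}

\begin{proof}
Take $t$ large in terms of $F$, and $s$ large in terms of $t$. For a fan, split the common end into one vertex for each $Q_i$, so that the $2t$ paths are disjoint. In any such configuration every path meets $C_1$, since otherwise we could reroute along $C_1$ and obtain a cross on $C_s$ within $A$. So every path meets every ring.

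Pass to a smallest minor that still has such rings and paths, allowing parallel edges and contracting no edge at a split end. Let $L$ be the union of the paths. By minimality, every edge lies on a ring or on $L$ but not both, every vertex lies on $L$, and every vertex of the annulus lies on a ring. Any other set of paths with the same ends would miss an edge of $L$, which could be deleted. So by Theorem~\ref{vital} the treewidth is less than some $w=w(t)$.

No edge of $L$ in the annulus has both ends on one ring $C_j$. For $j<s$ we could reroute $C_j$ along it and delete a ring edge; if $j=1$ this shrinks the annulus. For $j=s$ an innermost such edge would be parallel to a ring edge, and we could reroute $L$.

Call a vertex of $C_j$ a \emph{valley} if it has two edges to $C_{j+1}$, and a \emph{peak} if it has two edges to $C_{j-1}$. The edges of a valley bound a disk together with an arc of $C_{j+1}$. This arc has an inner vertex, as otherwise we could shortcut $L$. That vertex has no edge to $C_j$. This is impossible if $j+1=s$, and makes it a valley otherwise. Considering a highest valley, we conclude that there are none.

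In the same way, a peak on $C_j$ with $j\ge3$ forces a peak on $C_{j-1}$. As there are no valleys, $L$ descends monotonically from each peak to $C_1$, and descents from different peaks are disjoint. A peak on $C_j$ with $j\ge2w$ would thus give $w$ disjoint monotone paths across $C_1,\dots,C_w$, and hence a $w\times w$ grid minor, which is impossible. Therefore $C_{2w},\dots,C_s$ form a cylindrical grid with the parts of $L$ between them, with one column for each end on $C_s$. The rest of $L$ lies below this grid. We name each column after its end.

For a fan, identifying the split ends again gives a fan grid minor of order $t$. For a row, join column $q'_i$ to column $p_{i+1}$ along $C_{2w}$ for all $i<t$. For odd $i<t$, also join column $p'_i$ to column $q_{i+1}$ along $C_{2w+1}$. For odd $i<t$ we now have a path from column $q_i$ to column $p'_{i+1}$ through $Q_i$ and $P_{i+1}$. One further path, disjoint from these, passes through $P_1,Q_2,P_3,Q_4,\dots$ and meets every column $p'_i$ with $i$ odd. Contracting it gives a fan grid minor of order $\lfloor t/2\rfloor$. Apply Observation~\ref{fan}.
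\end{proof}

Let $C_s=\omega_1\dots\omega_m$. We write $H'$ for $H$ with a new pendant vertex $\omega'_l$ attached to each $\omega_l$.

\begin{lemma}\label{zone}
For every star-crossed graph $F$ there is $s$, and for every $d$ there is then $k$, such that the following holds. Let $H$ have $s$ rings and no $F$ minor, and let $(H,C_s)$ and $(H_1,C_1)$ have depth at most $d$. Then $H'$ has a $k$-flattening containing all $\omega'_l$, with a single identified set $X\subseteq V(H)$, whose planar graph embeds in a disk with $\omega'_1,\dots,\omega'_m$ on the boundary in order.
\end{lemma}

\begin{proof}
Let $t$ and $s-1$ be given by Lemma~\ref{comb}. For $0<i<m$, take a separation $(A_i,B_i)$ of $H$ of minimum order with $\omega_1,\dots,\omega_i\in A_i$ and $\omega_{i+1},\dots,\omega_m\in B_i$, and subject to this with $|A_i|-|B_i|$ minimum. Put $(A_0,B_0)=(\emptyset,V(H))$ and $(A_m,B_m)=(V(H),\emptyset)$. By submodularity the $A_i$ increase and the $B_i$ decrease. The set $S_i=A_i\cap B_i$ has size at most $d$. By Menger's theorem, each of its vertices has a path in $A_i$ to some $\omega_l$ with $l\le i$, and a path in $B_i$ to some $\omega_l$ with $l>i$.

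For $i<j$, the \emph{segment} $(i,j)$ is the graph $H[B_i\cap A_j]$. Its \emph{border} is $S_i\cup S_j$, and its other vertices form its \emph{interior}. Identify the border to a vertex $a$, and attach the pendant vertices $\omega'_{i+1},\dots,\omega'_j$. Call the segment \emph{bad} if the resulting society, with cyclic order $a,\omega'_{i+1},\dots,\omega'_j$, has a cross as in Theorem~\ref{twopaths}. No segment $(i,i+1)$ is bad. Put $i_0=0$, and as long as possible let $i_{u+1}$ be the least $j$ such that $(i_u,j)$ is bad.

Suppose this stops after a number of steps bounded in terms of $t$ and $d$. The indices $i_u$, $i_u-1$ and $m$ in $[0,m]$ cut $H$ into boundedly many segments, none of them bad. Let $X$ be the union of their borders. Apply Theorem~\ref{twopaths} to each segment, and draw the results in sectors of a disk with centre $a$. This is the required flattening. So we assume that there are very many consecutive bad segments, and find an $F$ minor.

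In a bad segment, one path of the cross avoids $a$. It gives a path $P$ in the interior, with ends $\omega_p$ and $\omega_{p'}$. The other gives a path $Q$ starting at some $\omega_q$ with $p<q<p'$. If $Q$ ends on the border, we extend it by one of the paths from Menger's theorem. In either case $(P,Q)$ is a cross of $(H,C_s)$.

Group the bad segments into \emph{windows}, each being the segment formed by $2d+1$ consecutive ones. We claim that each window $(i,j)$ contains a cross $(P,Q)$ with all ends among $\omega_{i+1},\dots,\omega_j$ and with $P$ in its interior. This is clear if one of its $2d+1$ paths $Q$ avoids its border. Otherwise stop each $Q$ at its first vertex on that border. Two of them, from the crosses $(P,Q)$ and $(\tilde P,\tilde Q)$, stop at the same vertex. If $Q$ meets $\tilde P$, then $Q\cup\tilde P$ contains a path forming a cross with $P$. If not, then $Q\cup\tilde Q$ contains a path forming a cross with $\tilde P$. This proves the claim.

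Crosses from different windows meet only in border vertices of their paths $Q$, and each has at most $2d$ of these. By the sunflower lemma, many of the crosses pairwise meet in the same set $W$, with $|W|\le2d$. If $W$ is empty, we have a row of $t$ crosses. Otherwise follow each $Q$, from its end $\omega_q$ between the ends of $P$, to its first vertex in $W$. We obtain $\max\{t,d+3\}$ pairs $(P,Q)$ that are disjoint except for a common end $x$ of the paths $Q$.

We claim that $x\in H_1$. Each $P$ forms a cross with the union of two paths $Q$, so it meets $C_1$. Choose in each $P$ a minimal subpath from $C_s$ to $C_1$. These subpaths cut the annulus into sectors. If $x\notin H_1$, then $x$ lies in one sector, and at most two of the paths $Q$ start in it. Each of the others enters it by a path of $H_1$ that starts on $C_1$ outside the sector. This gives $d+1$ disjoint paths, contrary to the depth of $(H_1,C_1)$.

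So, after discarding the ring $C_1$, we have a row or fan of $t$ crosses. Lemma~\ref{comb} gives an $F$ minor, a contradiction.
\end{proof}

\begin{theorem}\label{flat}
For every class $\C$ as in Theorem~\ref{upper} there is $k$ such that every $G\in\C$ has a balanced $k$-flattening.
\end{theorem}

\begin{proof}
Let $F\notin\C$ be star-crossed. By subdividing edges we may assume that $F$ has no triangle. Take $c$ from Theorem~\ref{structure} and $s$ from Lemma~\ref{zone}. \emph{Bounded} will mean bounded in terms of $\C$. Call a subgraph \emph{big} if it has more than half the vertices of $G$. If $G-S$ has no big component, then $S$ is a balanced $|S|$-flattening, with $X_1=S$. So we are done whenever we find such a set of bounded size.

Some bag $B$ of the tree-decomposition leaves no big component, and $G\ip{B}$ is a spanning subgraph of its torso. Choose a smallest set $B$ such that $G-B$ has no big component and $T=G\ip{B}$ is $c$-almost planar. Call a component $K$ of $G-B$ \emph{plain} if it has no neighbour in a vortex. Then $N(K)$ is a clique of $T_0$. Suppose that $|N(K)|=4$. We may assume that $G-N(K)$ has a big component. It meets $B$ in exactly one of the four triangular regions of the clique, counting each vortex with its disk. Remove from $B$ all vertices outside that closed region. The new components of $G-B$ avoid the big one and have their neighbours in the triangle, contradicting the choice of $B$. Thus plain components have at most three neighbours. In particular we may assume that there is a vortex, as otherwise $B$ is a balanced $0$-flattening.

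Let $G^+$ be obtained from $G$ by replacing each plain component $K$ by a clique on $N(K)$. Every flattening of $G^+$ is a flattening of $G$. Also, $G^+$ has no $F$ minor. Indeed, in a model of $F$, either two vertices of $N(K)$ share a branch set, or, as $F$ has no triangle, all edges used in $N(K)$ meet one branch set. Adding $K$ to that set undoes the replacement.

The \emph{height} of a vertex or face of $T_0$ is the least number of vertices on a curve from it to the interior of some $D_i$, among curves that meet $T_0$ only in vertices. A face incident with a vertex of height $j$ has height $j-1$ or $j$. The neighbours in $T_0$ of a component that is not plain have height at most $2$. Put $r=c(s+1)+2$. A \emph{hill} is a component of the subgraph of $T_0$ induced by the vertices of height more than $r$.

\smallskip
\emph{Claim. Every hill is contained in a $k_0$-flattening of $G$, with $k_0$ bounded.}
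\smallskip

For $j\le r$, consider the edges between a face of height $j-1$ and a face of height $j$. They form a plane graph with all degrees even, whose vertices have height $j$. Let $R_j$ be its face containing the hill. All faces of $T_0$ in $R_j$ have height at least $j$. The complement of $R_j$ is a union of closed disks with disjoint interiors, bounded by cycles; call them \emph{$j$-disks}. The face just inside a boundary edge of a $j$-disk has height $j-1$, so a shortest curve from it to some $D_i$ stays in the disk. Thus each $j$-disk contains some $D_i$, and each $D_i$ lies in a $j$-disk. Since the closure of $R_{j+1}$ lies in $R_j$, each $j$-disk lies in the interior of a $(j+1)$-disk. So the number of $j$-disks is at most $c$ and does not increase with $j$. It is therefore the same for $j=j_0,\dots,j_0+s$, for some $3\le j_0\le r-s$.

For a $j$-disk $\Delta$ with $j\ge3$, let $H_\Delta$ be the part of $G^+$ in $\Delta$, including the vortices there and the components attached to them. The $(j_0+s-1)$-disks are disjoint, and outside them $G^+$ is embedded. For each of them $H_\Delta$ has $s$ rings, namely the boundaries of the disks of levels $j_0,\dots,j_0+s-1$ that it contains.

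We check that for each of these nested disks $\Delta$, with boundary cycle $C$, the society $(H_\Delta,C)$ has bounded depth. The disks $D_i$ reached from consecutive edges of $C$ are joined by a curve in $\Delta$ through fewer than $2r$ vertices. Skipping repeated disks, we can join any two vertices $u,v$ of $C$ by a curve in $\Delta$ that meets $T_0$ in at most $2r(c+1)$ vertices and the interior of each $D_i$ in at most one arc. Delete these vertices and, in each vortex crossed, one bag at each end of the arc. This separates the two arcs of $C$ between $u$ and $v$ in the part of $T$ in $\Delta$. It does so in $H_\Delta$ too, because every $N(K)$ is a clique of $T$.

Now split each boundary vertex $\omega$ of each $(j_0+s-1)$-disk $\Delta$ into an edge $\omega\omega'$, where $\omega'$ receives the edges outside $H_\Delta$. Apply Lemma~\ref{zone} to each $H_\Delta$ and keep all vertices outside. This gives a flattening of the split graph with boundedly many identified vertices. Contract the edges $\omega\omega'$ again, keeping the resulting vertices. We still have a flattening: either $\omega$ belonged to the flattening and we contract an edge of the planar graph, or $\omega$ belonged to a component that already had $\omega'$ as a neighbour. This proves the claim.

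\smallskip
Contracting every hill of $T$ gives a graph of bounded treewidth. To see this, add to its embedded part a cycle along the boundary of each $D_i$. All non-isolated vertices have bounded height, so this plane graph is $O(cr)$-outerplanar. Take a tree-decomposition of bounded width, and replace each boundary vertex of a vortex by its bags.

Since $G-B$ has no big component, some bag of this tree-decomposition leaves no big component in $G$. That is, there are a bounded set $S$ of vertices and boundedly many hills whose deletion from $G$ leaves no big component. Apply the claim to each of these hills. If one of the flattenings is balanced, we are done. Otherwise each of these hills is disjoint from a big connected subgraph $K$ with $|N(K)|\le k_0+3$. Add all these sets $N(K)$ to $S$. A big component of $G-S$ would meet, and hence lie in, every such $K$. It would then avoid all the chosen hills, which is impossible. So $G-S$ has no big component, and $|S|$ is bounded.
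\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take $k$ from Theorem~\ref{flat}, and let $\gamma$ be the factor $O(2^k)$ in Lemma~\ref{formulation}. Choose $e\ge3$ with $\gamma(k+4)(3/5)^{e-1}\le1/2$. We prove $\xc_\C(n)\le\beta n^e$ by induction, where $\beta\ge2\gamma$ is large enough for all $n\le10(k+3)$. For larger $n$, take a balanced $k$-flattening of an $n$-vertex graph $G\in\C$. Each $G_K$ lies in $\C$ and has at most $\min\{3n/5,(k+4)|K|\}$ vertices. Therefore
\[
\textstyle\xc(\CUT(G))\le\gamma n^3+\gamma\beta(3n/5)^{e-1}(k+4)\sum_K|K|\le\beta n^e.\qedhere
\]
\end{proof}

\end{document}
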